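# Iterative Bayes estimates on convex parameter spaces and the extremality of the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iterative Bayes estimate is found by moving the mode of the prior to the posterior mean until the two agree. We determine when this singles out one estimate whatever the experiment. The parameter space is a convex body of any finite dimension. The prior density is proportional to $k(m)$, where $m$ is the tent function peaked at the mode and $k$ is continuous, nondecreasing and positive on $(0,1]$. The estimate is unique for every body and every likelihood if and only if $k(u)/u$ is nonincreasing. The iteration then converges geometrically from any start. Otherwise uniqueness fails, for some likelihood, on every polytope of dimension at least two. After one success in one trial, the priors meeting this criterion give exactly the estimates in $[1/\phi,2/3]$, where $\phi$ is the Golden Ratio, and only the triangle prior gives $1/\phi$. For concave $k$ and log-concave likelihood, each step at least halves Hilbert's distance to the limit. For concave $k$ and $n$ i.i.d. observations in a $d$-dimensional convex model, correct or not, the excess logarithmic risk is at most $7(d+1)/(n+1)$. On a countable sample space, a variant built on any prior with full support is consistent at every distribution.

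## 1. Introduction

For $X\sim B(n,p)$, the maximum likelihood estimator of $p$ is $X/n$, and the uniform prior gives Laplace's rule $(X+1)/(n+2)$. After one successful trial these are $1$ and $2/3$.

Sun (2012) proposed a different rule, intended for trials that cannot be repeated. One takes a prior with an unknown mode, replaces the mode by the Bayes estimate, and repeats. With the triangle prior
$$\pi_\tau(p)=2\min\Big(\frac p\tau,\frac{1-p}{1-\tau}\Big),\qquad 0<p<1, \tag{1}$$
he showed that for binomial data the resulting equation has exactly one root. After one success the root is $1/\phi\approx0.618$.

The proof uses the binomial likelihood and monotonicity in one real variable. The choice of the triangle also looks arbitrary, and other priors give other numbers. This raises the following question.

*Which priors make the iterative method produce one answer in every experiment, and how good is that answer? Is there anything special about the triangle prior and the number $1/\phi$?*

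Iterations of this kind are known in several fields. Robert (1993) feeds the posterior mean back into the prior to compute maximum likelihood estimates. For a location family of priors the iteration is the mean shift algorithm (Cheng, 1995), whose limit generally depends on the start. Aras et al. (2019, Lemma 1) obtain uniqueness for Gaussian priors when the likelihood is log-concave. Our sufficiency proof follows the contraction method of Birkhoff (1957). It uses the known fact that multiplication by a likelihood preserves Hilbert's metric between measures (Atar and Zeitouni, 1997; Caprio et al., 2025). What is new is that the tent priors are matched to this metric, and that no profile more peaked than the tent can be used.

The paper is arranged as follows. Section 2 defines the method on a convex body and gives the necessary and sufficient condition for uniqueness. Section 3 shows that $1/\phi$ is the extreme estimate compatible with this condition. Section 4 gives a dimension-free convergence rate for log-concave likelihoods, a risk bound of optimal order for convex models, and a consistency theorem for countable sample spaces. Section 5 contains the discussion. The longer proofs are in the Appendix.

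## 2. Iterative Bayesian approach on a convex body

Let the parameter space $K\subset\mathbb R^d$ be compact and convex, with nonempty interior $K^\circ$. Let $\mathcal A$ be the set of nonzero affine functions that are nonnegative on $K$. For $\theta\in K$ and $\tau\in K^\circ$ put
$$m(\theta,\tau)=\inf_{y\in\mathcal A}\frac{y(\theta)}{y(\tau)}.$$
For $0<w\le1$, we have $m(\theta,\tau)\ge1-w$ exactly when $\theta\in(1-w)\tau+wK$. Thus $m(\cdot,\tau)$ is the concave *tent* that equals $1$ at $\tau$, vanishes on the boundary, and is affine along rays from $\tau$. On a polytope the infimum may be taken over the functions defining the facets. On the probability simplex, $m(\theta,\tau)=\min_i\theta_i/\tau_i$.

A *profile* is a continuous nondecreasing function $k$ on $[0,1]$, positive on $(0,1]$, with $k(1)=1$. It defines a prior with mode $\tau$:
$$\pi_\tau(\theta)\propto k_\tau(\theta):=k(m(\theta,\tau)). \tag{2}$$
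The profile $k\equiv1$ gives the uniform prior. The profile $k(u)=u$ gives the *tent prior*, which is (1) when $K=[0,1]$.

A *likelihood* is any measurable $L\ge0$ with $0<\int_KL<\infty$. The posterior mean is
$$T(\tau)=\frac{\int_K\theta\,k_\tau(\theta)L(\theta)\,d\theta}{\int_Kk_\tau(\theta)L(\theta)\,d\theta}\in K^\circ .$$
An *iterative Bayes estimate* is a point $\hat\theta\in K^\circ$ with $T(\hat\theta)=\hat\theta$.

We compare modes by Hilbert's metric
$$H(\sigma,\tau)=-\log m(\sigma,\tau)-\log m(\tau,\sigma)=\sup_{y,z\in\mathcal A}\log\frac{y(\sigma)z(\tau)}{y(\tau)z(\sigma)}.$$
It is complete on $K^\circ$ and induces the usual topology.

Suppose that $k(u)/u$ is nonincreasing, so that $k(\lambda u)\ge\lambda k(u)$ for $0<\lambda\le1$. The definition of $m$ gives $m(\theta,\sigma)\ge m(\theta,\tau)\,m(\tau,\sigma)$. Hence $k_\sigma\ge m(\tau,\sigma)k_\tau$. Exchanging $\sigma$ and $\tau$, we find that $h=k_\sigma/k_\tau$ satisfies, on $K^\circ$,
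$$\sup\log h-\inf\log h\le H(\sigma,\tau). \tag{3}$$

For $0\le t\le1$, let $E_t$ denote expectation under the density proportional to $k_\tau^{1-t}k_\sigma^tL$. For $y,z\in\mathcal A$ write $\bar y=y/E_ty$ and $\bar z=z/E_tz$. Since $E_t(\bar y-\bar z)=0$, inequality (3) gives
$$\frac d{dt}\log\frac{E_ty}{E_tz}=E_t[(\bar y-\bar z)\log h]\le H(\sigma,\tau)\,E_t(\bar y-\bar z)_+ .$$
Now $E_t(\bar y-\bar z)_+=1-E_t\min(\bar y,\bar z)$, while $E_0y=y(T\tau)$ and $E_1y=y(T\sigma)$. Integration in $t$ yields
$$H(T\sigma,T\tau)\le\Big(1-\inf_{t,y,z}E_t\min(\bar y,\bar z)\Big)H(\sigma,\tau). \tag{4}$$

To bound the infimum, put $\delta(\theta)=\inf_{y\in\mathcal A}y(\theta)/\max_Ky$. If the ball of radius $r$ about $\theta$ lies in $K$, then $\delta(\theta)\ge r/(r+\operatorname{diam}K)$. So $\delta>0$ on $K^\circ$. We have $\bar y,\bar z\ge\delta$. Since $k(u)\ge u$, we also have $\delta\le k_\tau^{1-t}k_\sigma^t\le1$. The infimum in (4) is therefore at least
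$$\gamma=\int_K\delta^2L\Big/\int_KL>0,$$
which does not depend on $\sigma$ or $\tau$. Banach's fixed point theorem now gives the implication (i)$\Rightarrow$(ii) of our main result.

**Theorem 1.** *For a profile $k$, the following are equivalent.*

**(i)** *$k(u)/u$ is nonincreasing on $(0,1]$.*

**(ii)** *For every convex body $K$ and every likelihood $L$ there is exactly one iterative Bayes estimate $\hat\theta$. Moreover, there is $\gamma>0$ such that for every $\tau\in K^\circ$ and $i\ge1$,*
$$H(T^i\tau,\hat\theta)\le(1-\gamma)^iH(\tau,\hat\theta).$$

**(iii)** *On some polytope of dimension at least two, every positive polynomial likelihood has at most one iterative Bayes estimate.*

Clearly (ii) implies (iii). The implication (iii)$\Rightarrow$(i) is proved in the Appendix.

We call $k$ *well posed* if it satisfies these conditions. In (ii) the likelihood may be multimodal, and the observations may be dependent or may consist of a single trial. A positive polynomial, scaled to be less than $1$, is the success probability of one trial. So when (i) fails, one trial about the parameter of a trinomial model can already give two different answers.

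**Remark.** The interval alone does not reveal the criterion. On $[0,1]$, put $g(u)=(1-u)k(u)/u$. Then $(p-\tau)k_\tau(p)$ equals $-p\,g(p/\tau)$ for $p<\tau$, and $(1-p)\,g\big((1-p)/(1-\tau)\big)$ for $p>\tau$. If $g$ is strictly decreasing, this expression is strictly decreasing in $\tau$, so there is at most one estimate. The profile $k(u)=ue^{u-1}$ has this property but violates (i).

## 3. Golden Ratio bound

Let $K=[0,1]$ and suppose that one trial is made and succeeds, so $L(p)=p$. The equation $T(\tau)=\tau$ reads $\int_0^1(p-\tau)\,p\,k_\tau(p)\,dp=0$. Substitute $p=\tau(1-w)$ to the left of $\tau$, and $p=\tau+w(1-\tau)$ to the right. With $c_i=\int_0^1w^ik(1-w)\,dw$, the equation becomes
$$\frac{\tau(2\tau-1)}{1-3\tau+3\tau^2}=\frac{c_2}{c_1}. \tag{5}$$
Any root exceeds $1/2$. On $(1/2,1)$ the left side is strictly increasing, because its derivative has the sign of $(1-\tau)(3\tau-1)$. It equals $1/2$ when $\tau^2+\tau=1$, that is, at $\tau=1/\phi$. It equals $2/3$ at $\tau=2/3$.

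The right side of (5) is the mean of the density proportional to $wk(1-w)$ on $(0,1)$. We compare this density with two others.

- It is the density $2w$ reweighted by the nonincreasing function $k(1-w)$. So its mean is at most $2/3$, with equality only for $k\equiv1$.
- It is the density $6w(1-w)$ reweighted by $k(1-w)/(1-w)$, which is nondecreasing when $k$ is well posed. So its mean is at least $1/2$, with equality only for $k(u)=u$.

The well posed profiles $u^s$, $0\le s\le1$, give $c_2/c_1=2/(s+3)$, which covers all intermediate values. This proves the following.

**Theorem 2.** *After one success in one Bernoulli trial, the iterative Bayes estimates given by well posed profiles fill exactly the interval $[1/\phi,\,2/3]$. The value $1/\phi$ is given only by the triangle prior, and $2/3$ only by the uniform prior.*

Thus, within the class (2), $1/\phi$ is the most cautious answer of any prior whose iteration stays unambiguous in every experiment.

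The tent prior also gives a closed form for a trial with more outcomes. By the description of the level sets of $m$, the tent prior is the law of
$$\theta=(1-W)\tau+WU, \tag{6}$$
where $U$ is uniform on $K$ and $W$ is independent of $U$ with density $(d+1)w^d$.

Take one multinomial trial with $D=d+1$ outcomes, and suppose the first outcome occurs. Then $t=\hat\theta_1$ satisfies $E[W(U_1-t)(t+W(U_1-t))]=0$. Here $EW^i=D/(D+i)$, $EU_1=1/D$ and $EU_1^2=2/(D(D+1))$. The equation reduces to $t^2+t=2/D$.

Table 1: Estimated probability of the observed outcome after one trial

| $D$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| tent prior, $(\sqrt{1+8/D}-1)/2$ | 0.618 | 0.457 | 0.366 | 0.306 | 0.264 | 0.171 |
| uniform prior, $2/(D+1)$ | 0.667 | 0.500 | 0.400 | 0.333 | 0.286 | 0.182 |

## 4. Samples from convex models

The constant $\gamma$ in Theorem 1 depends on the likelihood. For log-concave likelihoods this dependence can be removed by the next lemma. Its first inequality is a case of a theorem of Ball (1988), and the short proof is included in the Appendix.

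**Lemma.** *Let $\theta$ have a log-concave density on $K$, and let $a,b\in\mathcal A$. Then*
$$E\min(a,b)\ge\frac{Ea\,Eb}{Ea+Eb},\qquad E[ab]\ge\frac35\,Ea\,Eb,\qquad \operatorname{Var}a\le(Ea)^2 .$$

A concave profile is well posed, and it makes every $k_\tau$ concave. If $L$ is log-concave, so are all the densities $k_\tau^{1-t}k_\sigma^tL$ used in (4). The Lemma then gives $E_t\min(\bar y,\bar z)\ge1/2$, and we obtain

**Theorem 3.** *If the profile is concave and the likelihood is log-concave, then for every convex body of any dimension,*
$$H(T\sigma,T\tau)\le\tfrac12H(\sigma,\tau),\qquad\sigma,\tau\in K^\circ.$$

This contraction also controls the statistical error. A *convex model* is a family of densities $f_\theta$, $\theta\in K$, such that $\theta\mapsto f_\theta(x)$ belongs to $\mathcal A$ for each $x$. Points where all the densities vanish are removed from the sample space. Examples are the multinomial model, mixtures of $d+1$ known densities, and measurements of a finite-dimensional quantum state. The likelihood of a sample from a convex model is log-concave.

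**Theorem 4.** *Consider a $d$-dimensional convex model and a concave profile. Let $X_1,\dots,X_{n+1}$ be i.i.d. with any distribution on the sample space, and let $\hat\theta_n$ be the iterative Bayes estimate from $X_1,\dots,X_n$. Then for every $n\ge1$ and every $\theta^*\in K$,*
$$E\log\frac{f_{\theta^*}(X_{n+1})}{f_{\hat\theta_n}(X_{n+1})}\le\frac{7(d+1)}{n+1}.$$
*For the uniform prior the bound improves to $\log\big(1+\frac d{n+1}\big)$.*

The proof is in the Appendix. If the observations have density $p$, the theorem gives
$$E\,\mathrm{KL}(p,f_{\hat\theta_n})\le\inf_{\theta}\mathrm{KL}(p,f_\theta)+\frac{7(d+1)}{n+1}.$$
The order $d/n$ cannot be improved, since the minimax risk of the multinomial model is asymptotic to $d/(2n)$ (Braess and Sauer, 2004). For general mixtures, the classical bound for the progressive mixture rule has an extra factor $\log(n/d)$. Compton et al. (2026) remove this factor for well-specified models by a two-stage covering construction, and their extension to misspecified models has additional logarithmic factors. Theorem 4 needs no covering, no bound on density ratios, and no assumption that the model is correct.

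**Remark.** Samples from a countable set

The distributions on a countably infinite set carry no uniform prior. Ordinary Bayes estimates can be inconsistent there even when the prior has full support (Freedman, 1963), and in the sense of category this is the typical case (Freedman, 1965).

Formula (6) still makes sense in this setting. Let $\nu$ be any prior under which every finite sample has positive probability. Let $\pi_\tau$ be the law of $(1-W)\tau+WU$, where $U\sim\nu$ and $W$ is independent with density $2w$. Similar shrinkage toward the current estimate is used in Q-aggregation (Dai et al., 2012) and in Soft-Bayes (Orseau et al., 2017). As before, call $\tau$ an iterative Bayes estimate if it is the posterior mean under $\pi_\tau$.

**Theorem 5.** *In this setting an iterative Bayes estimate exists for every sample. Let the observations be i.i.d. with law $P$, and choose one estimate for each $n$ in any way. The estimates converge almost surely to $P$ in total variation if and only if $P$ lies in the closed convex hull of the support of $\nu$. In particular, if $\nu$ has full support, they are consistent at every $P$.*

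The proof is in the Appendix.

## 5. Discussion

Among the priors (2), the tent is the exact boundary between those that determine one estimate in every experiment and those that do not. The Golden Ratio estimate is the value at this boundary. This characterization concerns the class (2), whose level sets are shrunken copies of the parameter space. We make no such claim for priors of other shapes.

Theorem 4 shows that the tent prior attains the optimal order of risk, but not that it improves on the uniform prior. An advantage over ordinary Bayes estimation appears in Theorem 5, where recentring removes Freedman's inconsistency.

Several questions remain. We do not know whether the estimate in Theorem 5 is unique, or whether the tent estimate is admissible under quadratic loss. The constants $1/2$ and $7$ are not claimed to be best possible. The exact uniqueness criterion on a fixed smooth body, such as a ball, is also open.

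## Appendix. Proofs

### Proof of Theorem 1, (iii)⇒(i)

Suppose (i) fails. Then there are $0<u_1<u_2\le1$ with
$$1<\lambda:=\frac{u_2}{u_1}<\lambda':=\frac{k(u_2)}{k(u_1)}.$$
Let $K$ be any polytope of dimension $d\ge2$. We construct two distinct points $\tau,\sigma$ and a positive polynomial $L$ with $\int_K\Psi L=0$, where
$$\Psi(\theta)=\big((\theta-\tau)k_\tau(\theta),\ (\theta-\sigma)k_\sigma(\theta)\big)\in\mathbb R^{2d}.$$
Both points are then iterative Bayes estimates.

**1.** A relative interior point of a $(d-2)$-dimensional face lies in exactly two facets. Choose affine coordinates with origin at such a point, in which these two facets are given by $x_1\ge0$ and $x_2\ge0$. Put
$$\bar\tau=(1,\lambda,0,\dots,0),\quad\bar\sigma=(\lambda,1,0,\dots,0),\quad\tau=\varepsilon\bar\tau,\quad\sigma=\varepsilon\bar\sigma .$$
Fix $x$ with $x_1,x_2>0$. For small $\varepsilon$ the points $\tau,\sigma,\varepsilon x$ lie in $K^\circ$. As $\varepsilon\to0$, the ratios belonging to all other facets tend to $1$. Hence $\Psi(\varepsilon x)/\varepsilon$ tends to
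$$\Psi_0(x)=\big((x-\bar\tau)A(x),\ (x-\bar\sigma)B(x)\big),$$
where
$$A(x)=k(\min(x_1,x_2/\lambda,1)),\qquad B(x)=k(\min(x_1/\lambda,x_2,1)).$$

**2.** We claim that the vectors $\Psi_0(x)$ lie in no closed half-space through the origin. Suppose that $a,b\in\mathbb R^d$ satisfy
$$\langle a,x-\bar\tau\rangle A(x)+\langle b,x-\bar\sigma\rangle B(x)\ge0\quad\text{whenever }x_1,x_2>0 .$$
For large $x_1$, the ratio $B/A$ equals $\lambda'$ at $x_2=u_2$, and it equals $1$ at $x_2=\lambda$. For $i\ge3$, letting $x_i\to\pm\infty$ gives $a_iA+b_iB\equiv0$, so $a_i=b_i=0$. Letting $x_1\to\infty$ at the two values of $x_2$ gives
$$a_1+\lambda'b_1\ge0,\qquad a_1+b_1\ge0.$$
Exchanging the roles of $x_1$ and $x_2$ gives
$$\lambda'a_2+b_2\ge0,\qquad a_2+b_2\ge0.$$
On the diagonal $x_1=x_2$ we have $A=B>0$. Dividing by this common value and letting $x_1=x_2\to0$ gives
$$(a_1+\lambda b_1)+(\lambda a_2+b_2)\le0 .$$
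Since $1<\lambda<\lambda'$, the left side is a combination, with strictly positive coefficients, of the four nonnegative quantities above. All four therefore vanish, and $a=b=0$. This proves the claim.

**3.** It follows that $0$ is interior to the convex hull of finitely many vectors $\Psi_0(x^{(i)})$. This property survives small perturbations of the vectors. So for a fixed small $\varepsilon$ it holds for the vectors $\Psi(\theta_i)$, where $\theta_i=\varepsilon x^{(i)}$.

Let $L_i$ be the probability density on $K$ proportional to $(C-|\theta-\theta_i|^2)^N$, with $C>(\operatorname{diam}K)^2$. Since $\Psi$ is continuous, $\int\Psi L_i\to\Psi(\theta_i)$ as $N\to\infty$. For large $N$, some convex combination $L$ of the $L_i$ therefore has $\int\Psi L=0$. This $L$ is a positive polynomial on $K$. ∎

### Proof of the Lemma

By Prékopa (1973), $S(r,s)=\Pr(a\ge r,\ b\ge s)$ is log-concave. Put $A=Ea$, $B=Eb$, $u(r)=S(r,0)$ and $v(s)=S(0,s)$. For $0<w<1$, define $r(w)$ and $s(w)$ by
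$$\int_0^{r}u=Aw,\qquad\int_0^{s}v=Bw.$$
Then $r'=A/u(r)$ and $s'=B/v(s)$.

Let $\lambda=s/(r+s)$ and $t=rs/(r+s)$. We have $(t,t)=\lambda(r,0)+(1-\lambda)(0,s)$ and $t'=\lambda^2r'+(1-\lambda)^2s'$. Log-concavity and the inequalities between weighted arithmetic, geometric and harmonic means give
$$S(t,t)\,t'\ge u^\lambda v^{1-\lambda}\Big(\lambda\frac{\lambda A}{u}+(1-\lambda)\frac{(1-\lambda)B}{v}\Big)\ge(\lambda A)^\lambda((1-\lambda)B)^{1-\lambda}\ge\frac{AB}{A+B}.$$
Since $E\min(a,b)=\int_0^\infty S(t,t)\,dt$, integration over $w$ proves the first inequality.

For the second, normalize $Ea=Eb=1$. The identity $\sqrt{ab}=\frac14\int_0^\infty\min(a,cb)\,c^{-3/2}\,dc$ and the first inequality give
$$E\sqrt{ab}\ge\frac14\int_0^\infty\frac{c^{-1/2}}{1+c}\,dc=\frac\pi4 .$$
Hence $E[ab]\ge\pi^2/16>3/5$.

The third inequality is the classical fact that a nonnegative variable with log-concave survival function has coefficient of variation at most $1$ (Barlow and Proschan, 1975). ∎

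### Proof of Theorem 4

We use the leave-one-out method (Forster and Warmuth, 2002; Mourtada and Gaïffas, 2022). The shrinking map in step 1 is the one used for universal portfolios by Blum and Kalai (1999).

Put $N=n+1$. Fix observations $x_1,\dots,x_N$ and write $y_j(\theta)=f_\theta(x_j)$. Let $\tau$ be the iterative Bayes estimate from all $N$ observations, and let $Q$ be the posterior under $\pi_\tau$, so that $Q$ has mean $\tau$. When $x_j$ is omitted, denote by

- $Q_j$ the posterior under the same prior $\pi_\tau$;
- $\sigma_j$ the mean of $Q_j$;
- $\tau_j$ the iterative Bayes estimate.

Then $dQ=y_j\,dQ_j/y_j(\sigma_j)$. In particular $E_Q[1/y_j]=1/y_j(\sigma_j)$.

**1.** Let $G=k_\tau\prod_jy_j$ and $s>0$. The map $\theta\mapsto(\theta+s\theta^*)/(1+s)$ sends $K$ into $K$ and has Jacobian $(1+s)^{-d}$. Since $k_\tau$ is concave and nonnegative, for $\theta\in K^\circ$ we have
$$G\Big(\frac{\theta+s\theta^*}{1+s}\Big)\ge(1+s)^{-N-1}G(\theta)\Big(1+s\sum_j\frac{y_j(\theta^*)}{y_j(\theta)}\Big).$$
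Integration over $K$ gives $1+s\sum_jy_j(\theta^*)/y_j(\sigma_j)\le(1+s)^{N+d+1}$. Letting $s\to0$, we obtain
$$\sum_j\frac{y_j(\theta^*)}{y_j(\sigma_j)}\le N+d+1\qquad\text{for all }\theta^*\in K. \tag{7}$$

Put $v_j^2=\operatorname{Var}_{Q_j}(y_j)/y_j(\sigma_j)^2$. Then $y_j(\tau)=E_Qy_j=(1+v_j^2)\,y_j(\sigma_j)$. Taking $\theta^*=\tau$ in (7) gives
$$\sum_jv_j^2\le d+1. \tag{8}$$

**2.** We next bound the effect of recomputing the mode. Fix $j$. Write $v=v_j$, $a=y_j/y_j(\sigma_j)$ and $E=E_{Q_j}$. The measure $Q_j$ is log-concave, so $v\le1$ by the Lemma.

If $z\in\mathcal A$ and $z(\sigma_j)=1$, then $z(\tau)=E[za]$. The Lemma and the Cauchy–Schwarz inequality give
$$\max(1-v,\,3/5)\le z(\tau)\le1+v .$$
Hence $e^{H(\tau,\sigma_j)}\le(1+v)/\max(1-v,3/5)$.

The map $T$ of the reduced sample sends $\tau$ to $\sigma_j$ and fixes $\tau_j$. By Theorem 3, the distance $\Delta=H(\tau,\tau_j)$ satisfies $\Delta\le H(\tau,\sigma_j)+\Delta/2$. Therefore
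$$e^\Delta\le\frac{(1+v)^2}{\max(1-v,3/5)^2}\le1+\frac{100}9v .$$
For $v\le2/5$, the last inequality follows from $4v/(1-v)^2\le100v/9$. For $2/5\le v\le1$, it is equivalent to $(5v-2)(5v-8)\le0$.

By (3), the posterior of the reduced sample under $\pi_{\tau_j}$ is proportional to $h\,dQ_j$ for some $h$ with $1\le h\le e^\Delta$. Its mean is $\tau_j$. Using $Ea=1$, $E[ah]\ge1$ and $E(1-a)_+\le v/2$, we get
$$\frac{y_j(\sigma_j)}{y_j(\tau_j)}=\frac{Eh}{E[ah]}=1+\frac{E[(1-a)(h-1)]}{E[ah]}\le1+(e^\Delta-1)\frac v2\le1+6v_j^2. \tag{9}$$

**3.** Combining (7), (8) and (9) with $\log t\le t-1$ gives, for every sample,
$$\sum_j\log\frac{y_j(\theta^*)}{y_j(\tau_j)}\le\sum_j\Big(\frac{y_j(\theta^*)}{y_j(\sigma_j)}-1\Big)+6\sum_jv_j^2\le7(d+1).$$
By (7) and (9), each term on the left is bounded above by a constant, so its expectation exists. By exchangeability the $N$ expectations are equal, and the last one is the quantity in the theorem.

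For $k\equiv1$ we have $\tau_j=\sigma_j$, and step 1 gives $N+d$ in place of $N+d+1$. Jensen's inequality then bounds the sum by $N\log(1+d/N)$. ∎

### Proof of Theorem 5

**1.** Write $\theta=(1-W)\tau+WU$, and let $L$ be the likelihood of the $n$ observations. Since $\theta-\tau=W(U-\tau)$, the fixed point equation is
$$\tau=\frac{E[WU\,L(\theta)]}{E[W\,L(\theta)]}. \tag{10}$$
The right side depends only on the finitely many coordinates of $\tau$ at observed points. It is continuous on the unit cube of these coordinates, because its denominator is at least $E[W^{n+1}]\,E[L(U)]>0$. Brouwer's theorem gives a solution.

By (10), every solution lies in the closed convex hull $C$ of the support of $\nu$. So consistency at $P$ requires $P\in C$.

**2.** Let $\tau$ be a solution. The function $\log L$ is concave and $\tau$ is the posterior mean. Jensen's inequality, applied to $\log L$ and then to $t\log t$, gives
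$$\log L(\tau)\ge\frac{E[L(\theta)\log L(\theta)]}{E[L(\theta)]}\ge\log E[L(\theta)].$$
Thus $L(\tau)>0$ and
$$E[L(\theta)/L(\tau)]\le1. \tag{11}$$

**3.** Let $P\in C$. Fix a sample path on which the empirical frequencies $P_n(x)$ converge to $P(x)$ for all $x$. Almost every path has this property. Suppose that, along a subsequence, the estimates $\tau_n$ converge coordinatewise to some $q\ne P$.

Since $\sum_xq(x)\le1$, the Cauchy–Schwarz inequality gives $\sum_{P(x)>0}P(x)^2/q(x)>1$. So there are a finite set $F$ and $0<\eta<1$ such that the continuous linear functional
$$\ell(U)=\sum_{x\in F}\frac{P(x)U(x)}{q(x)+\eta}$$
has $\ell(P)>1$. Because $P\in C$, there is $c>0$ with $\nu(\ell>1+3c)>0$.

Put $r(x)=U(x)/(q(x)+\eta)$ on $F$, and $r(x)=0$ elsewhere. Then $|r-1|\le1/\eta$. For all large $n$ in the subsequence, we have $\theta(x)/\tau_n(x)\ge1+W(r(x)-1)$ at every observed point. Also $\sum_xP_n(x)r(x)\ge1+2c$, uniformly over $U$ with $\ell(U)>1+3c$.

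Now use $\log(1+t)\ge t-t^2$ for $t\ge-1/2$. On the event where $\ell(U)>1+3c$ and $W\le\min(1/2,c\eta^2)$,
$$\frac1n\log\frac{L(\theta)}{L(\tau_n)}\ge2cW-\frac{W^2}{\eta^2}\ge cW .$$
This event has positive probability and does not depend on $n$. The left side of (11) therefore tends to infinity, a contradiction.

Hence $\tau_n\to P$ coordinatewise, and so in total variation by Scheffé's lemma. ∎
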